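\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title[The cost of one impulse under space-dependent noise]
{The cost of impulse approximate controllability for stochastic heat equations with space-dependent noise}
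\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the heat equation with a noise $Fy\,dW$ whose coefficient is constant in space, one localized impulse reduces the mean square of the state by a factor $\epsilon$ at a cost of at most $\exp(C\sqrt L)$, where $L=\ln(1/\epsilon)$. We ask what becomes of this cost for a bounded, deterministic, time-independent coefficient $F(x)$. In any dimension, if $F$ oscillates less near the control region than on the whole domain, the cost is at least $\exp(cL/\ln L)$. Trigonometric polynomials on tori attain this order. On the circle, with control on a non-dense arc and $F$ real analytic, the logarithm of the cost is $o(L/\ln L)$, $O(L/\ln L)$ or $o(L)$ exactly when $F$ is, respectively, a constant, a trigonometric polynomial or an entire function. For nonconstant entire $F$ satisfying a mild growth condition, it is asymptotic to $\kappa L/r(L)$. Here $\kappa$ is an explicit constant determined by the arc, and $r(L)$ is the half-width of the complex strip on which $|F|\le L$. In this last case the minimal time problem has a sharp threshold in the control budget.
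\end{abstract}

\maketitle

\section{Introduction}

An impulse control changes the state of a system at one instant and then leaves it alone. For the heat equation, an impulse supported in a subregion cannot in general bring the state exactly to rest. The quantity of interest is therefore the price of reaching a relative tolerance $\epsilon$. Throughout the paper we write
\[
L=\ln(1/\epsilon).
\]
In \cite{PWX}, Phung, Wang and Xu showed that this price is at most $\exp(C\sqrt L)$, which grows more slowly than every power of $1/\epsilon$. In \cite{BP}, Buffe and Phung derived impulse controllability from an abstract spectral inequality and applied it to degenerate operators. In \cite{BM}, Burq and Moyano obtained exact null controllability with infinitely many impulses.

For equations with a multiplicative noise $Fy\,dW$, much depends on whether $F$ varies in space. In \cite{TZ}, Tang and Zhang proved null controllability for general coefficients by using a second control in the diffusion term. In \cite{Lu}, L\"u showed that one control suffices when $F$ is independent of $x$. Space-dependent coefficients with one control distributed in time have been treated only recently. In \cite{LW}, L\"u and Wang proved null controllability for an analytic noise coefficient, while in \cite{HL}, Huang and Liu showed that null controllability with a single control can fail. We refer also to \cite{HP,LiuWu}. Impulse approximate controllability was studied by Liu in \cite{Liu}, together with the minimal norm and minimal time problems. There $F$ is a scalar process, and the cost of one impulse is at most $\exp(CL^\gamma)$ with $\gamma<1$. For the Laplacian $\gamma=1/2$, so the deterministic bound survives the noise.

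We ask whether this bound is tied to the spatial homogeneity of the noise and, if so, what replaces it. For deterministic coefficients $F=F(x)$ the answer has three parts.

First, there is a gap. If $F$ is continuous and not constant, then on every sufficiently small control region and for every nonzero initial state the cost is at least $\exp(cL/\ln L)$, however weak the noise. This order is attained (Theorem \ref{thm:gap}). Second, on the circle the cost tells whether an analytic $F$ is a constant, a trigonometric polynomial or an entire function (Theorem \ref{thm:class}). Third, for entire $F$ of regular growth on the circle we find the exact asymptotics of the logarithm of the cost (Theorem \ref{thm:exact}). For instance, if $F$ is a trigonometric polynomial of degree $m\geq1$ and the control acts on an arc $G$ of length $|G|<2\pi$, then
\[
\ln(\text{minimal cost})\sim 2m\,\ln\Big(\cot\frac{|G|}{8}\Big)\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\qquad(\epsilon\to0).
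\]
The right-hand side involves neither the amplitude of the noise nor the time left after the impulse. This leads to a sharp threshold for the minimal time (Theorem \ref{thm:time}). We have not found results of these kinds in the literature.

The mechanism is the following. Once the impulse has removed all frequencies up to $n$, a homogeneous noise leaves a remainder of relative size $e^{-cn^2}$. The coefficient $\cos x$, on the other hand, carries frequency $n$ down to frequency zero in $n$ steps, and an amplitude of roughly $1/n!$ survives. An energy estimate with exponential Fourier weights, in the spirit of \cite{FT}, turns this picture into upper bounds for the cost.

The difficulty lies in the lower bounds, because a control might arrange cancellations among the many routes to low frequencies. We exclude this by bounding each Fourier coefficient of the state just after the impulse by the mean square of the final state. Several tools in the argument are classical: the weighted resolvent estimate of Combes and Thomas \cite{CT}, the biorthogonal families of Fattorini and Russell \cite{FR}, Carleman's differential inequality \cite{Car}, and the division formula behind Jacobi series \cite{Walsh}.

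Section 2 contains the setting and the theorems, and Section 3 the preliminary estimates. Upper bounds for the cost are proved in Section 4 and lower bounds in Section 5. Section 6 treats the minimal time, and Section 7 gives examples.

\section{Problem formulation and main results}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. Let $D$ be either a bounded connected open subset of $\R^d$ with $C^2$ boundary, in which case $\Delta$ carries the Dirichlet condition, or the torus $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(D)$. On the torus they are taken with respect to the normalized measure, so that the functions $e_j(x)=e^{ij\cdot x}$ are orthonormal, and $\hat f(j)=\langle f,e_j\rangle$.

Let $G\subset D$ be open and nonempty, let $F\in L^\infty(D;\R)$, and let $0<\tilde T<T$. The controlled equation is
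\begin{equation}\label{eq:main}
\left\{
\begin{array}{ll}
dy=\Delta y\,dt+F(x)y\,dW(t), & t\in(0,T)\setminus\{\tilde T\},\\[1mm]
y(0)=y_0,\quad y(\tilde T)=y(\tilde T^-)+\chi_Gu,
\end{array}
\right.
\end{equation}
with $u\in L^2_{\cF_{\tilde T}}(\Omega;L^2(D))$. See \cite{LZ} for its well-posedness. Since $\cF_0$ is trivial, the initial state is deterministic. We fix an arbitrary real $y_0\in L^2(D)\setminus\{0\}$.

The minimal norm problem is
\[
{\bf(NP)}:\qquad N(T,y_0,\epsilon):=\inf\big\{\E\|u\|^2:\ \E\|y(T)\|^2\le\epsilon\|y_0\|^2\big\},
\]
where $\inf\varnothing=+\infty$. We study
\[
K(\epsilon):=\ln\big(1+N(T,y_0,\epsilon)\big)
\]
as $\epsilon\to0$, all other data being fixed.

If $F$ is a nonconstant $2\pi$-periodic entire function of one variable, put
\[
\cM(\rho)=\max_{|\operatorname{Im}x|\le\rho}|F(x)|,
\]
and for $L>\cM(0)$ define $r(L)$ by $\cM(r(L))=L$.

We shall use the following assumptions.

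\smallskip
${\bf(O)}$: There is $\delta>0$ such that $\osc_{G_\delta}F<\osc_DF$. Here $G_\delta=\{x\in D:\dist(x,G)<\delta\}$, and $\osc$ is the essential supremum minus the essential infimum.

\smallskip
${\bf(I)}$: Either $D=(0,\pi)$ and $G=(x_1,x_2)\ne D$, or $D=\T$ and $G$ is an arc of length $2x_2<2\pi$, in which case we put $x_1=0$. When $D=(0,\pi)$, we identify $F$ with its even $2\pi$-periodic extension, and every statement about $F$ refers to this extension. We set
\[
\kappa=\arccosh\frac{2+|\cos x_1+\cos x_2|}{\cos x_1-\cos x_2}>0 .
\]
For an arc of $\T$ this equals $2\ln\cot(|G|/8)$.

\smallskip
${\bf(F)}$: $F$ is nonconstant and entire, and for every $B>1$,
\[
\ln\ln\cM(B\rho)=o(\ln\cM(\rho))\quad\text{as }\rho\to\infty .
\]

The first result holds in every dimension.

\begin{theorem}\label{thm:gap}
Suppose that ${\bf(O)}$ holds. Then there is $c>0$, depending only on $F$ and $G$, such that
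\[
\liminf_{\epsilon\to0}\frac{\ln L}{L}K(\epsilon)\ge c .
\]
This order is attained: if $D=\T^d$ and $F$ is a trigonometric polynomial, then $K(\epsilon)=O(L/\ln L)$.

In particular, a coefficient $F\in C(\overline D)$ is constant if and only if, for every ball $G\subset D$, one has $K(\epsilon)=O(L^\gamma)$ for some $\gamma<1$.
\end{theorem}

In dimension one, assumption ${\bf(O)}$ is not needed for analytic coefficients, and the cost carries more information.

\begin{theorem}\label{thm:class}
Suppose that ${\bf(I)}$ holds and that $F$ is real analytic on $\T$. Then

$(i)$ $K(\epsilon)=o(L/\ln L)$ if and only if $F$ is constant;

$(ii)$ $K(\epsilon)=O(L/\ln L)$ if and only if $F$ is a trigonometric polynomial;

$(iii)$ $K(\epsilon)=o(L)$ if and only if $F$ is entire.
\end{theorem}

\begin{theorem}\label{thm:exact}
Suppose that ${\bf(I)}$ and ${\bf(F)}$ hold. Then, for all $0<\tilde T<T$ and all $y_0\ne0$,
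\[
\ln N(T,y_0,\epsilon)\sim\kappa\,\frac{L}{r(L)}\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

Finally, let the equation run for all $t>\tilde T$. Given a budget $M>0$, the minimal time problem is
\[
\begin{split}
{\bf(TP)}:\quad T^*(M,\epsilon):=\inf\big\{T>\tilde T:\ &\E\|y(T)\|^2\le\epsilon\|y_0\|^2\\
&\text{for some $u$ with }\E\|u\|^2\le M^2\big\}.
\end{split}
\]

\begin{theorem}\label{thm:time}
Suppose that ${\bf(I)}$ and ${\bf(F)}$ hold. Let $b>0$ and $M_\epsilon^2=\exp(bL/r(L))$. Then
\[
\lim_{\epsilon\to0}T^*(M_\epsilon,\epsilon)=
\begin{cases}
\tilde T,&\text{if } b>\kappa,\\
+\infty,&\text{if } b<\kappa .
\end{cases}
\]
\end{theorem}

\begin{remark}
Assumption ${\bf(F)}$ holds for every nonconstant entire $F$ of finite order in the variable $e^{ix}$, that is, with $\ln\ln\cM(\rho)=O(\rho)$. For a trigonometric polynomial this is immediate. Otherwise $\ln\cM(\rho)/\rho\to\infty$, because $\cM(\rho)\ge|\hat F(m)|e^{|m|\rho}$ for all $m$. The assumption also holds for functions such as $\exp(\exp(\cos x))$. The growth condition enters only in \eqref{eq:dz} below.
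\end{remark}

\begin{remark}
The restriction $T\le2\tilde T$ of \cite{Liu} is not needed here. On the other hand, \cite{Liu} allows the scalar coefficient to be random and to depend on time, whereas our $F$ is deterministic and independent of time.
\end{remark}

\begin{remark}
In dimension $d\ge2$, assumption ${\bf(O)}$ cannot be replaced by the requirement that $F$ be nonconstant and $G$ not dense; see Example 7.3. We do not determine the exact constant when $d\ge2$.
\end{remark}

\section{Auxiliary conclusions}

Put $\sigma=T-\tilde T$ and $v=e^{\tilde T\Delta}y_0$. The function $v$ is real analytic in $D$ and not identically zero. Constants $C$ may depend on the fixed data, but not on $\epsilon$ or on the frequency parameters. Test functions may be complex valued.

Let $Y(t;f)$ be the uncontrolled solution with $Y(0;f)=f$, and set
\[
q_t(f)=\big(\E\|Y(t;f)\|^2\big)^{1/2},\qquad q=q_\sigma .
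\]
The energy identity gives
\begin{equation}\label{eq:energy}
q_t(f)^2\le e^{\|F\|_\infty^2(t-s)}q_s(f)^2,\qquad 0\le s\le t .
\end{equation}
Since $\E Y(s;f)=e^{s\Delta}f$, the Markov property and Jensen's inequality give
\begin{equation}\label{eq:jensen}
q_t(f)^2=\E\,q_{t-s}(Y(s;f))^2\ge q_{t-s}(e^{s\Delta}f)^2 .
\end{equation}
In particular $\|e^{\sigma\Delta}f\|\le q(f)\le C\|f\|$, and $q$ is a norm. We work with its dual norm
\[
\|g\|_*=\sup\{|\langle f,g\rangle|:\ q(f)\le1\}\in[0,+\infty].
\]

Let $\cA=I-\Delta$ and $R_\mu=\mu(\mu+\cA)^{-1}$ for $\mu\ge1$. Let $\cH^2$ be the Hardy space of the right half-plane. By the Paley--Wiener theorem it consists of the functions $h(\lambda)=\int_0^\infty\eta(s)e^{-\lambda s}ds$ with $\eta\in L^2(0,\infty)$, and
\[
\|h\|_{\cH^2}^2=\frac1{2\pi}\int_\R|h(i\omega)|^2d\omega=\|\eta\|^2_{L^2(0,\infty)} .
\]
The next lemma contains all the information about the noise that the lower bounds require.

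\begin{lemma}\label{lem:dual}
For all $g\in L^2(D)$, $h\in\cH^2$ and $\mu\ge1$,
\begin{gather}
\|e^{\sigma\Delta}g\|_*\le\|g\|,\qquad\|\bar g\|_*=\|g\|_*,\label{eq:d1}\\
\|h(\cA)g\|_*+\|h(\cA)(Fg)\|_*\le C\|h\|_{\cH^2}\|g\|_*,\label{eq:d2}\\
\|R_\mu g\|_*\le C\|g\|_*,\qquad\|R_\mu(Fg)\|_*\le C\sqrt\mu\,\|g\|_*.\label{eq:d3}
\end{gather}
\end{lemma}

\begin{proof}
The relations \eqref{eq:d1} follow from $\|e^{\sigma\Delta}f\|\le q(f)$ and $q(\bar f)=q(f)$.

Picard iteration writes $Y(t;f)$ as a series of mutually orthogonal iterated It\^o integrals. Hence
\[
q_t(f)^2=\|e^{t\Delta}f\|^2+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<t}\big\|e^{(t-s_k)\Delta}F\cdots e^{(s_2-s_1)\Delta}Fe^{s_1\Delta}f\big\|^2ds .
\]
Integrating last in $s_1$, we obtain
\begin{equation}\label{eq:renewal}
q(f)^2=\|e^{\sigma\Delta}f\|^2+\int_0^\sigma q_{\sigma-s}(Fe^{s\Delta}f)^2ds .
\end{equation}
For $s\le\sigma$ we have $q\le Cq_{\sigma-s}$ by \eqref{eq:energy}. For $s\ge\sigma$, both $q(e^{s\Delta}f)$ and $q(Fe^{s\Delta}f)$ are at most $C\|e^{\sigma\Delta}f\|\le Cq(f)$. Together with \eqref{eq:jensen} and \eqref{eq:renewal}, this yields
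\[
\sup_{s\ge0}q(e^{s\Delta}f)\le Cq(f),\qquad\int_0^\infty e^{-2s}q(Fe^{s\Delta}f)^2ds\le Cq(f)^2 .
\]
Consequently,
\[
|\langle f,h(\cA)(Fg)\rangle|\le\int_0^\infty|\eta(s)|e^{-s}q(Fe^{s\Delta}f)\,ds\ \|g\|_*\le C\|\eta\|_{L^2}\,q(f)\|g\|_* .
\]
In the same way, $\|h(\cA)g\|_*\le C\|g\|_*\int_0^\infty|\eta(s)|e^{-s}ds$. These two bounds give \eqref{eq:d2}. With $\eta(s)=\mu e^{-\mu s}$ they give \eqref{eq:d3}.
\end{proof}

\begin{lemma}\label{lem:cost}
$(i)$ If $N=N(T,y_0,\epsilon)$ and $\|g\|_*$ are finite, then
\begin{equation}\label{eq:test}
|\langle v,g\rangle|\le N^{1/2}\|\chi_Gg\|+\sqrt\epsilon\,\|y_0\|\,\|g\|_* .
\end{equation}

$(ii)$ Let $\Pi$ be a nonzero orthogonal projection of $L^2(D;\R)$. Suppose that $\|p\|\le\Gamma\|\chi_Gp\|$ on its range and $q(f)\le\Theta\|f\|$ on its kernel. Then some control satisfies
\[
\E\|u\|^2\le C\Gamma^2\|y_0\|^2,\qquad\E\|y(T)\|^2\le C\Gamma^2\Theta^2\|y_0\|^2 .
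\]
\end{lemma}

\begin{proof}
The increments of $W$ after $\tilde T$ are independent of $\cF_{\tilde T}$, so $\E\|y(T)\|^2=\E\,q(y(\tilde T))^2$. If $u$ meets the constraint in ${\bf(NP)}$, Jensen's inequality gives $q(v+\chi_G\E u)\le\sqrt\epsilon\|y_0\|$. Pairing with $g$ proves $(i)$.

For $(ii)$, note that $\Pi\chi_G\Pi\ge\Gamma^{-2}$ on the range of $\Pi$, and take
\[
u=-\chi_G(\Pi\chi_G\Pi)^{-1}\Pi y(\tilde T^-).
\]
Then $\|u\|\le\Gamma\|y(\tilde T^-)\|$ and $\Pi y(\tilde T)=0$. Since $\Gamma\ge1$, both estimates follow from \eqref{eq:energy}.
\end{proof}

The following is a form of Carleman's classical estimate \cite{Car}. We include the short proof.

\begin{lemma}\label{lem:annulus}
Let $\ell\ge1$ and $0<A_1\le A_2$. Let $\phi$ be holomorphic near the annulus $\{|\ln|z|-\rho_0|\le\ell\}$, with $|\phi|\le A_2$ on it. Suppose that each circle $|z|=e^\rho$ in this annulus contains a point at which $|\phi|\le A_1$. Then, with an absolute constant $C_0$,
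\[
\ln|\phi(z)|\le\ln A_1+C_0e^{-\ell/3}\ln(A_2/A_1)\qquad\text{for }|z|=e^{\rho_0}.
\]
\end{lemma}

\begin{proof}
The function $\psi(\rho,t)=\ln^+(|\phi(e^{\rho+it})|/A_1)$ is Lipschitz, $\psi^2$ is of class $C^{1,1}$, and $\Delta(\psi^2)=2|\nabla\psi|^2$ almost everywhere. Put $I(\rho)=\int_0^{2\pi}\psi^2dt$. For each $\rho$, the function $\psi(\rho,\cdot)$ has a zero, so Wirtinger's inequality gives
\[
I''=2\int_0^{2\pi}|\nabla\psi|^2dt\ge\tfrac12I .
\]
By the comparison principle,
\[
I(\rho)\le2\pi\ln^2(A_2/A_1)\,\frac{\cosh((\rho-\rho_0)/\sqrt2)}{\cosh(\ell/\sqrt2)} .
\]
Now apply the sub-mean value inequality to $\psi^2$ on the unit disc centred at $(\rho_0,t)$, and use $2\sqrt2<3$.
\end{proof}

Under ${\bf(I)}$ we may, and always shall, assume that
\begin{equation}\label{eq:circle}
D=\T,\qquad G=\{x\in(-\pi,\pi):\ x_1<|x|<x_2\}.
\end{equation}
For an arc this is a rotation, up to a null set. For $D=(0,\pi)$, extend $y_0$, $u$ and $y$ as odd functions. Since $F$ and $\chi_G$ are then even, the odd and even parts of a solution on $\T$ evolve separately and are orthogonal. Replacing a control by its odd part therefore increases neither its norm nor that of $y(T)$. So the two values of $N$ differ by a fixed factor.

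Let $\cP_n=\operatorname{span}\{e_j:|j|\le n\}$, let $\Pi_n$ be the orthogonal projection onto $\cP_n$, and let $\Pi_n^\perp=I-\Pi_n$. The constant $\kappa$ comes from the classical extremal property of the Chebyshev polynomials $\mathsf T_k$.

\begin{lemma}\label{lem:poly}
Assume \eqref{eq:circle}. As $n\to\infty$,
\begin{equation}\label{eq:spectral}
\|p\|\le e^{(\kappa+o(1))n}\|\chi_Gp\|\qquad\text{for all }p\in\cP_n .
\end{equation}
Moreover, for large $n$ there are $p_n\in\cP_n$ with
\begin{equation}\label{eq:pn}
\|\chi_Gp_n\|\le1,\qquad\|p_n\|\le e^{\kappa n},\qquad\langle v,p_n\rangle\ge e^{(\kappa-o(1))n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be the increasing affine map of $[\cos x_2,\cos x_1]$ onto $[-1,1]$. Then $\max_{[-1,1]}|\xi|=\cosh\kappa$. For an algebraic polynomial $P$ of degree at most $n$, the inequalities of Nikolskii and Chebyshev (see \cite{BE}) give
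\[
\max_{|t|\le\cosh\kappa}|P(t)|\le e^{\kappa n}\max_{|t|\le1}|P(t)|\le(n+1)e^{\kappa n}\|P\|_{L^2(-1,1)} .
\]
The even and odd parts of $p\in\cP_n$ are orthogonal both on $\T$ and on $G$. They have the forms $P(\xi(\cos x))$ and $\sin x\,P(\xi(\cos x))$. Apply the last inequality with $(x_1,x_2)$ replaced by a compact subinterval, on which $\sin x$ is bounded below. Since $\kappa$ depends continuously on the endpoints, \eqref{eq:spectral} follows.

The analytic function $v$ changes sign at an even number of points $t_1,\dots,t_{2m}$ of $\T$, possibly none. For a suitable sign, the trigonometric polynomial $v_0=\pm\prod_i\sin\frac{x-t_i}2\in\cP_m$ satisfies $vv_0>0$ almost everywhere. Put
\[
p_n=v_0\,\mathsf T_k(\xi(\cos x))^2,\qquad k=\lfloor(n-m)/2\rfloor .
\]
The first two bounds in \eqref{eq:pn} are clear. For each $0<\kappa'<\kappa$ we have $|\mathsf T_k(\xi(\cos x))|\ge e^{\kappa'k}/2$ on an interval independent of $k$. This gives the third bound.
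\end{proof}

Finally, let $F$ be nonconstant and entire on $\T$. Since $F$ is real on $\R$, the maximum $\cM(\rho)$ is attained on each of the lines $\operatorname{Im}x=\pm\rho$. The function $\ln\cM$ is convex and nondecreasing, and $\cM(\rho)\ge ce^\rho$. Thus $r(L)$ is well defined, increases to infinity, and satisfies
\begin{equation}\label{eq:r}
r(L)\le\ln L+C,\qquad\cM(Br(L))\ge L^B\cM(0)^{1-B}\quad(B\ge1).
\end{equation}
The second inequality implies that
\begin{equation}\label{eq:slow}
r(L')\sim r(L)\quad\text{whenever }L\to\infty\text{ and }\ln L'\sim\ln L .
\end{equation}

\section{Impulse approximate controllability}

We first estimate how much of a high-frequency state survives the noise. On $\T^d$, let $\Pi_n$ denote the projection onto the frequencies $|j|\le n$.

\begin{lemma}\label{lem:diss}
Let $D=\T^d$, $0<\nu<n$ and $\rho\ge0$, and suppose that
$\sum_m|\hat F(m)|e^{\rho|m|}\le\nu$. If $\Pi_nf=0$, then
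\[
q(f)^2\le\big(e^{-\sigma\nu^2}+Ce^{-2\rho(n-\nu)}\big)\|f\|^2,
\]
where $C$ depends only on $\sigma$ and on $C_F=\sum_m|\hat F(m)|$.
\end{lemma}

\begin{proof}
Let $Q$ be the bounded Fourier multiplier with symbol
\[
Q(j)=\exp\big(\rho\min\{n-\nu,(n-|j|)_+\}\big).
\]
We always have $Q(j+m)\le e^{\rho|m|}Q(j)$. If $|j|\le\nu$, then $Q(j)$ is maximal, so $Q(j+m)\le Q(j)$. Writing $Y=Y(t;f)$, we obtain
\[
\|Q(FY)\|\le C_F\|Q\Pi_\nu Y\|+\nu\|Q\Pi_\nu^\perp Y\|\le C_F\|QY\|+\|\nabla QY\| .
\]
By It\^o's formula,
\[
\frac d{dt}\E\|QY\|^2=-2\E\|\nabla QY\|^2+\E\|Q(FY)\|^2\le2C_F^2\,\E\|QY\|^2 .
\]
Since $Qf=f$, it follows that $\E\|\Pi_\nu Y(t)\|^2\le Ce^{-2\rho(n-\nu)}\|f\|^2$ for $t\le\sigma$. As $\|F\|_\infty\le\nu$, the unweighted energy identity gives
\[
\frac d{dt}\E\|Y\|^2\le-\nu^2\E\|Y\|^2+2\nu^2\E\|\Pi_\nu Y\|^2 .
\]
Integrating this inequality proves the lemma.
\end{proof}

\begin{proposition}\label{prop:upper}
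System \eqref{eq:main} is impulse approximately controllable, that is, $N(T,y_0,\epsilon)<\infty$ for all $\epsilon>0$, in each of the following cases.

$(i)$ If $F$ is constant, then $K(\epsilon)=O(\sqrt L)$.

$(ii)$ If $D=\T^d$ and $F$ is a trigonometric polynomial, then $K(\epsilon)=O(L/\ln L)$.

$(iii)$ If ${\bf(I)}$ holds and $F$ is nonconstant and entire, then
\[
K(\epsilon)\le(\kappa+o(1))L/r(L).
\]
\end{proposition}

\begin{proof}
Let $\cE_\lambda$ be the spectral projection of $-\Delta$ associated with $[0,\lambda]$. We use the Lebeau--Robbiano spectral inequality
\[
\|\cE_\lambda f\|\le e^{C(1+\sqrt\lambda)}\|\chi_G\cE_\lambda f\|,\qquad\lambda>0,\ f\in L^2(D);
\]
see \cite{AEWZ} and \cite[Theorem 1]{BM}. Each assertion is an application of Lemma \ref{lem:cost}$(ii)$.

$(i)$ This is the bound of \cite{PWX,Liu}. Here $q(f)=e^{F^2\sigma/2}\|e^{\sigma\Delta}f\|$, and we take $\Pi=\cE_{L/\sigma}$.

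$(ii)$ For large $n$, Lemma \ref{lem:diss} applies with $\nu=n/2$ and $\rho=c\ln n$, for some $c>0$. For $\Pi=\Pi_n$ we get $\Theta\le e^{-c'n\ln n}$ and $\Gamma\le e^{Cn}$. Take $n$ to be a sufficiently large multiple of $L/\ln L$.

$(iii)$ Cauchy's estimates give $\sum_m|\hat F(m)|e^{\rho|m|}\le3\cM(\rho+1)$. So Lemma \ref{lem:diss} applies with $\nu=n/\ln n$ and $\rho=r(\nu/3)-1$. By \eqref{eq:r}, \eqref{eq:slow} and \eqref{eq:spectral}, for $\Pi=\Pi_n$ we have
\[
\Theta\le e^{-(1-o(1))nr(n)},\qquad\Gamma\le e^{(\kappa+o(1))n}.
\]
Fix $\theta>0$ and take $n=\lceil(1+\theta)L/(2r(L))\rceil$. Then $r(n)\sim r(L)\to\infty$, so $C\Gamma^2\Theta^2\le\epsilon$ for small $\epsilon$. Hence $K(\epsilon)\le(2\kappa+o(1))n$. Finally let $\theta\to0$.
\end{proof}

\section{Norm optimal control problem}

In view of \eqref{eq:test}, a lower bound for the cost requires a test function that is exponentially small on $G$ and whose dual norm is not too large. For Theorem \ref{thm:gap} we use a regularized high power of $F$.

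\begin{proof}[Proof of Theorem \ref{thm:gap}]
By ${\bf(O)}$ there are an affine function $V$ of $F$ and a number $a\in(0,1)$ such that
\[
0\le V\le1,\qquad\operatorname*{ess\,sup}_DV=1,\qquad V\le a\ \text{ a.e. on }G_\delta .
\]
Normalize $y_0$ so that $\|v\|=1$. Fix $B\geq1$ with $4e^{-B\delta}\le a$ and $e^{-B\tilde T}\le a$. For a large integer $k$ put
\[
\lambda=Bk,\qquad R=R_{2\lambda^2},\qquad S=RVR,\qquad g=S^k\cE_\lambda v .
\]
The operator $S$ is self-adjoint, and $0\le S\le I$.

Step 1. The dual norm of $g$. By \eqref{eq:d1} we have $\|\cE_\lambda v\|_*\le e^{\sigma\lambda}$, and by \eqref{eq:d3} we have $\|Sf\|_*\le Ck\|f\|_*$. Hence $\|g\|_*\le(Ck)^k$.

Step 2. The size of $g$ on $G$. Let $\varphi=\dist(\cdot,G)$. For $f$ in the form domain of $\Delta$,
\[
\operatorname{Re}\langle\nabla f,\nabla(e^{-2\lambda\varphi}f)\rangle\ge-\lambda^2\|e^{-\lambda\varphi}f\|^2 .
\]
Testing the resolvent equation accordingly gives the Combes--Thomas bound
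\[
\|e^{-\lambda\varphi}Re^{\lambda\varphi}\|\le\frac{2\lambda^2}{\lambda^2+1}\le2 .
\]
Put $S_0=R\min(V,a)R$ and $V_1=(V-a)_+$. Then
\[
S^k=S_0^k+\sum_{j=0}^{k-1}S_0^jRV_1RS^{k-1-j}.
\]
We have $\varphi=0$ on $G$, and $\varphi\ge\delta$ almost everywhere on $\{V_1\ne0\}$. Thus $\|\chi_GS_0^jRV_1\|\le2^{2j+1}e^{-\lambda\delta}$, and
\[
\|\chi_Gg\|\le a^k+4^ke^{-\lambda\delta}\le2a^k .
\]

Step 3. The pairing with $v$. Since $v\ne0$ almost everywhere, $\langle v,V^jv\rangle^{1/j}\to1$ as $j\to\infty$. Fix $j$ with $\langle v,V^jv\rangle>a^{j/2}$. As $k\to\infty$, the operator $S$ tends strongly to $V$, so $\langle v,S^jv\rangle\ge a^{j/2}$ for large $k$. Jensen's inequality for the spectral measure of $S$ then gives $\langle v,S^kv\rangle\ge a^{k/2}$. Hence, for large $k$,
\[
\langle v,g\rangle\ge a^{k/2}-e^{-\tilde T\lambda}\|y_0\|\ge\tfrac12a^{k/2}.
\]

Step 4. Conclusion. We may assume that $N=N(T,y_0,\epsilon)$ is finite. Take $k=\lfloor L/(3\ln L)\rfloor$. For small $\epsilon$ we have $(Ck)^k\le e^{L/3}$, so \eqref{eq:test} gives
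\[
\tfrac12a^{k/2}\le2a^kN^{1/2}+e^{-L/6}\|y_0\| .
\]
Thus $N\ge a^{-k}/64$ for small $\epsilon$. This proves the lower bound with $c=\frac13\ln(1/a)$.

The upper bound is Proposition \ref{prop:upper}$(ii)$. A nonconstant $F\in C(\overline D)$ satisfies ${\bf(O)}$ whenever $G$ has sufficiently small diameter. Together with Proposition \ref{prop:upper}$(i)$, this proves the last assertion.
\end{proof}

For the rest of this section we assume \eqref{eq:circle}. Define
\[
w(n)=\ln\max\{\|p\|_*:\ p\in\cP_n,\ \|p\|=1\}.
\]
Equivalently, $e^{w(n)}$ is the best constant in the inequality $\|\Pi_nf\|\le e^{w(n)}q(f)$. The function $w$ is nondecreasing, and $w(n)\le\sigma n^2$ by \eqref{eq:d1}. Inserting \eqref{eq:pn} in \eqref{eq:test}, we obtain
\begin{equation}\label{eq:wtoK}
w(n)+\kappa n\le L/2\quad\Longrightarrow\quad K(\epsilon)\ge(2\kappa-o(1))n,
\end{equation}
where $o(1)\to0$ as $n\to\infty$, uniformly in $\epsilon$. Our task is to improve the bound $w(n)\le\sigma n^2$.

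Let $\pi_j$ be the orthogonal projection onto $\operatorname{span}\{e_j,e_{-j}\}$.

\begin{lemma}\label{lem:proj}
For $j\ge0$ and $n\ge1$,
\[
\|\pi_jg\|_*+\|\pi_j(Fg)\|_*\le e^{C(j+1)}\|g\|_*,\qquad\|\Pi_ng\|_*\le e^{Cn}\|g\|_* .
\]
\end{lemma}

\begin{proof}
We use the standard biorthogonal construction; compare \cite{FR}. With $\lambda_l=1+l^2$, put
\[
B_j(\lambda)=\prod_{l\ge0,\ l\ne j}\frac{\lambda_l-\lambda}{\lambda_l+\lambda},\qquad
h_j(\lambda)=\frac{2\lambda_j}{\lambda+\lambda_j}\,\frac{B_j(\lambda)}{B_j(\lambda_j)} .
\]
Then $h_j(\cA)=\pi_j$ and $\|h_j\|_{\cH^2}\le\sqrt{2\lambda_j}/|B_j(\lambda_j)|$. For $j\ge1$, Euler's product for the sine gives
\[
\prod_{l\ge1}\Big(1+\frac{j^2+2}{l^2}\Big)\le e^{\pi\sqrt{j^2+2}},\qquad
\prod_{l\ge1,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac12 .
\]
Hence $|B_j(\lambda_j)|^{-1}\le6e^{\pi\sqrt{j^2+2}}$. Also $B_0(\lambda_0)\ne0$. The first estimate now follows from \eqref{eq:d2}, and the second by summation.
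\end{proof}

Given an integer $J\ge0$ and numbers $\alpha>0$ and $\beta\ge1$, define
\begin{align*}
\tn{g}&=\inf\big\{\alpha e^{-w(J)}\|g_1\|_*+\beta\|g_2\|:\ g=g_1+g_2\big\},\\
[g]&=\alpha\|\Pi_Jg\|+\beta\|\Pi_J^\perp g\| .
\end{align*}
The seminorm $\tn{\cdot}$ is invariant under complex conjugation, and $\tn g\le\beta\|g\|$. An operator of norm at most $A$ for both $\|\cdot\|_*$ and $\|\cdot\|$ has norm at most $A$ for $\tn\cdot$. For every Fourier multiplier $Q$ whose symbol is bounded by $1$,
\begin{equation}\label{eq:mult}
\tn{Qg}\le[g].
\end{equation}
The constants in the next two lemmas do not depend on $J$, $\alpha$ or $\beta$. The first shows that it suffices to approximate the Fourier modes by functions of moderate dual norm.

\begin{lemma}\label{lem:approx}
Let $n\ge1$ and $\gamma>0$. If $\tn{e_j}\le\gamma$ for $0\le j\le n$, and $\beta\ge6n\gamma$, then
\[
w(n)\le w(J)+Cn+\ln(\gamma/\alpha).
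\]
\end{lemma}

\begin{proof}
A unit vector $p\in\cP_n$ satisfies $\tn p\le\sqrt{2n+1}\,\gamma<3n\gamma$. So $p=g_1+g_2$ with $\|g_1\|_*\le3n\gamma e^{w(J)}/\alpha$ and $\|g_2\|\le1/2$. Applying $\Pi_n$ and Lemma \ref{lem:proj}, we get
\[
\|p\|_*\le3ne^{Cn}e^{w(J)}\gamma/\alpha+\tfrac12e^{w(n)} .
\]
Take the maximum over $p$ and absorb the last term, which is finite.
\end{proof}

From now on we regard functions on $\T$ as functions of $\zeta=e^{ix}$, so that $e_j=\zeta^j$. For $|z|\ne1$ let
\[
c_z(\zeta)=\frac z{z-\zeta}=
\begin{cases}
\sum_{j\ge0}z^{-j}e_j,&|z|>1,\\[1mm]
-\sum_{j<0}z^{-j}e_j,&|z|<1 .
\end{cases}
\]
The point of this kernel is that $(F(z)-F)c_z$ has no pole. Thus $c_z$ is an eigenfunction of multiplication by $F$, up to a more regular error. If the eigenvalue exceeds the price of a multiplication given by Lemma \ref{lem:dual}, then $c_z$ is controlled by the error.

\begin{lemma}\label{lem:kernel}
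Let $n$ be a sufficiently large integer, depending only on $F$ and $\sigma$. Let $s\in\{0,\dots,n\}$, $\beta\le e^{n^2/2}$ and $\rho_1,\ell\ge1$. Suppose that for every $\rho\in[\rho_1,\rho_1+2\ell]$ there are $z,\tau\in\C$ with
\[
|z|=e^\rho,\qquad|\tau|\ge n^4,\qquad[(\tau-F)e_sc_z]\le1 .
\]
Then, for all $j\ge0$,
\[
\tn{e_{s+j}}\le3\exp\big((\rho_1+\ell)j+C_0e^{-\ell/3}\ln\beta\big).
\]
\end{lemma}

\begin{proof}
Put
\[
h(\lambda)=1-\Big(\frac{\lambda}{\lambda+n^4}\Big)^{n^2},\qquad H=h(\cA).
\]
Then $0\le H\le I$. Since $|h(i\omega)|\le\min\{2,n^6/|\omega|\}$, we have $\|h\|_{\cH^2}\le Cn^3$. By \eqref{eq:d2},
\[
\tn{H(Ff)}\le Cn^3\tn f\qquad\text{for all }f.
\]

Let $z,\tau$ be as in the hypothesis, and let $g=e_sc_z$. The symbol of $I-H$ is at most $2^{-n^2}$ for $|j|<n^2$. Moreover, $\hat g(j)=0$ for $j<s$, and $|\hat g(j)|\le e^{s-j}$ for $j\ge s$. Hence, for large $n$,
\[
\|(I-H)g\|\le2\cdot2^{-n^2}+2e^{n-n^2}\le\beta^{-1}.
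\]
The identity
\[
g=\tau^{-1}H(Fg)+\tau^{-1}H\big((\tau-F)g\big)+(I-H)g
\]
and \eqref{eq:mult} now give $\tn g\le Cn^{-1}\tn g+n^{-4}+1$. So $\tn g\le3$ for large $n$.

Fix $j\ge0$. By the Hahn--Banach theorem there is a linear functional $\Lambda$ with $|\Lambda(\cdot)|\le\tn\cdot$ and $\Lambda(e_{s+j})=\tn{e_{s+j}}$. The function
\[
\phi(z)=\Lambda(e_sc_z)=\sum_{l\ge0}\Lambda(e_{s+l})z^{-l}
\]
is holomorphic for $|z|>1$ and bounded by $2\beta$ for $|z|\ge e$. Apply Lemma \ref{lem:annulus} with $A_1=3$, $A_2=3\beta$ and $\rho_0=\rho_1+\ell$. Cauchy's estimate on the circle $|z|=e^{\rho_0}$ completes the proof.
\end{proof}

We first apply these lemmas to an arbitrary analytic coefficient.

\begin{proposition}\label{prop:analytic}
Let $F$ be real analytic on $\T$. There are positive constants $C_1,r_1,n_1$, depending only on $F$ and $\sigma$, with the following property. If
\[
n\ge n_1,\qquad1\le m_0\le n^{1/3},\qquad r_1\le r\le5\ln n,\qquad|\hat F(m_0)|e^{rm_0}\ge n^4,
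\]
then $w(n)\le C_1rn$.
\end{proposition}

\begin{proof}
Fix $a\in(0,1]$ with $|\hat F(m)|\le Ce^{-2a|m|}$, and fix $r_1\ge2$ with $5C_0e^{-r_1/6}\le1$. We shall prove that
\begin{equation}\label{eq:halving}
w(k)\le w(\lfloor k/2\rfloor)+Crk\qquad\text{for }\sqrt n\le k\le n .
\end{equation}
Iterating this, and using $w(k)\le\sigma n$ for $k<\sqrt n$, gives the proposition.

Put $l=\lfloor ak/(14r)\rfloor$ and $F_l=\Pi_lF$. If $n_1$ is large, then $l\ge m_0$ and $ak/28\le rl\le ak/14$. In particular $k/l\le Cr$.

Case 1: $\|F-F_l\|_\infty\le e^{-6rl}$. Let $0\le s\le k$, and choose
\[
J=s+l,\qquad\alpha=e^{-3rl},\qquad\beta=e^{5rl}.
\]
For $\rho\in[r,2r]$, Cauchy's estimate provides $z$ with $|z|=e^\rho$ and
\[
|F_l(z)|\ge|\hat F(m_0)|e^{\rho m_0}\ge n^4 .
\]
Put $\tau=F_l(z)$, so that $|\tau|\le Ce^{2rl}$. The function $(\tau-F_l)c_z$ belongs to $\cP_l$. Therefore
\[
[(\tau-F)e_sc_z]\le C\alpha e^{2rl}+2\beta\|F-F_l\|_\infty\le1 .
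\]
Lemma \ref{lem:kernel}, with $\rho_1=r$ and $\ell=r/2$, gives $\tn{e_{s+j}}\le3e^{4rl}$ for $0\le j\le2l$. Also $\tn{e_j}\le\alpha\le1$ for $0\le j\le s$. For large $n_1$ we have $\beta\ge18(s+2l)e^{4rl}$, so Lemma \ref{lem:approx} yields
\[
w(s+2l)\le w(s+l)+Ck .
\]
Start from $s=\lfloor k/2\rfloor-l$ and apply this at most $k/l$ times to obtain \eqref{eq:halving}.

Case 2: $\|F-F_l\|_\infty>e^{-6rl}$. Let $m$ maximize $|\hat F(m)|e^{am}$ among the integers greater than $l$. Then
\[
e^{-6rl}<2\sum_{m'>l}|\hat F(m')|\le C|\hat F(m)|e^{am}\le Ce^{-am}.
\]
Since $6rl\le3ak/7$, it follows that $m\le k/2$ and $|\hat F(m)|\ge e^{-Ck}$. For $k/2<j\le k$,
\[
\pi_j(Fe_{j-m})=\hat F(m)e_j+\hat F(m-2j)e_{-j}.
\]
Here $2j-m\ge m+2$, so $|\hat F(m-2j)|\le e^{-2a}|\hat F(m)|$ by the choice of $m$. As $\|e_{-j}\|_*=\|e_j\|_*<\infty$, Lemma \ref{lem:proj} gives
\[
(1-e^{-2a})|\hat F(m)|\,\|e_j\|_*\le e^{Ck}\|e_{j-m}\|_* .
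\]
Thus $\|e_j\|_*\le e^{Ck}\|e_{j-m}\|_*$. After at most $k/l$ such steps the index lies in $[1,k/2]$. This proves \eqref{eq:halving}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The three ``if'' parts follow from Proposition \ref{prop:upper}.

Suppose that $\hat F(m_0)\ne0$ for some $m_0\ge1$. For all large $n$, Proposition \ref{prop:analytic} applies with $r=5m_0^{-1}\ln n$ and gives $w(n)\le5C_1m_0^{-1}n\ln n$. Taking $n=\lfloor m_0L/(12C_1\ln L)\rfloor$ in \eqref{eq:wtoK}, we obtain
\[
\liminf_{\epsilon\to0}\frac{\ln L}LK(\epsilon)\ge\frac{\kappa m_0}{6C_1}.
\]
Since $C_1$ does not depend on $m_0$, the ``only if'' parts of $(i)$ and $(ii)$ follow.

If $F$ is not entire, there is $\rho>0$ such that $|\hat F(m_0)|\ge e^{-\rho m_0}$ for infinitely many $m_0\geq1$. For large such $m_0$, apply Proposition \ref{prop:analytic} with $n=m_0^3$ and $r=\max\{r_1,\rho+1\}$. It gives $w(n)+\kappa n\le C_2n$, with $C_2$ independent of $m_0$. Taking $L=2C_2n$ in \eqref{eq:wtoK}, we get $\limsup K(\epsilon)/L\ge\kappa/C_2>0$. This proves $(iii)$.
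\end{proof}

Lemma \ref{lem:kernel} requires $|F|\ge n^4$, whereas the exact constant corresponds to the level $|F|\approx n$. The next proof shows that either these two levels are reached at nearly the same height, or $|F|$ is large on a whole circle. In the second situation a cheaper argument is available.

\begin{proposition}\label{prop:sharp}
If ${\bf(F)}$ holds, then $w(n)\le(1+o(1))\,n\,r(n)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1/2)$. Let $n$ be large, write $r=r(n)$, and choose
\[
J=\lfloor\theta n\rfloor,\qquad\alpha=e^{-2n},\qquad\beta=e^{3rn}.
\]
By \eqref{eq:r}, $\beta\le e^{n^2/2}$. In the variable $\zeta$, the function $F$ is holomorphic on $\C\setminus\{0\}$, it satisfies $|F(1/\bar\zeta)|=|F(\zeta)|$, and its maximum modulus on $|\zeta|=e^{\pm\rho}$ is $\cM(\rho)$.

Step 1. The divided differences. For $r\le|\ln|z||\le2r$ put
\[
d_z=(F(z)-F)c_z .
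\]
This function of $\zeta$ is holomorphic on $\C\setminus\{0\}$. Let $B=4/\theta$. On the circles $|\zeta|=e^{\pm Br}$ we have $|c_z|\le2$, so
\[
|\hat d_z(j)|\le4\cM(Br)e^{-Br|j|}.
\]
By ${\bf(F)}$, $\ln\cM(Br)=n^{o(1)}$. Hence $\|d_z\|\le e^n$ and $\|\Pi_J^\perp d_z\|\le e^{n-4rn}$ for large $n$. Therefore
\begin{equation}\label{eq:dz}
[d_z]\le1\qquad\text{for }r\le|\ln|z||\le2r .
\end{equation}

Step 2. A dichotomy. For large $n$, at least one of the following holds.

\smallskip
(A) $\cM((1+\theta)r)\ge n^4$.

(B) There is $\rho\in[r,(1+\theta)r]$ such that $|F|\ge n^{1+\theta/4}$ on both circles $|z|=e^{\pm\rho}$.

\smallskip
Indeed, suppose that both fail. Apply Lemma \ref{lem:annulus} to $F$, with $A_1=n^{1+\theta/4}$, $A_2=n^4$, $\ell=\theta r/2$ and $\rho_0=(1+\theta/2)r$. Since $r\to\infty$, it gives
\[
\ln\cM\big((1+\theta/2)r\big)\le(1+\theta/4+o(1))\ln n .
\]
This contradicts the second inequality in \eqref{eq:r}.

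We claim that in both cases, for large $n$,
\begin{equation}\label{eq:claim}
\tn{e_j}\le e^{(1+2\theta)rn}\qquad\text{for }0\le j\le n .
\end{equation}

Step 3. Case (A). Each circle $|z|=e^\rho$ with $(1+\theta)r\le\rho\le(1+2\theta)r$ contains a point at which $|F(z)|\ge n^4$. By \eqref{eq:dz}, Lemma \ref{lem:kernel} applies with $s=0$, $\tau=F(z)$, $\rho_1=(1+\theta)r$ and $\ell=\theta r/2$. For $0\le j\le n$ it gives
\[
\tn{e_j}\le3\exp\big((1+3\theta/2+3C_0e^{-\theta r/6})rn\big),
\]
which implies \eqref{eq:claim}.

Step 4. Case (B). With $\rho$ as in (B), put
\[
\|g\|_\rho^2=\sum_je^{2\rho|j|}|\hat g(j)|^2,\qquad
\Sigma=\sup\{\tn g:\ \|g\|_\rho\le1\}\le\beta .
\]
Let $\|g\|_\rho\le1$. Then $\tn{\Pi_{3n}^\perp g}\le\beta e^{-3\rho n}\le1$. With $\mu=9n^2+1$, we can write $\Pi_{3n}g=R_\mu p$, where $p\in\cP_{3n}$ and $\|p\|_\rho\le2$. In particular, the quadratic mean of $p$ on each circle $|z|=e^{\pm\rho}$ is at most $2$.

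Let $\oint$ denote integration over the oriented boundary of the annulus $\{e^{-\rho}<|z|<e^\rho\}$. Cauchy's formula and the identity $c_z=(Fc_z+d_z)/F(z)$ give $p=Fp_1+p_2$, where
\[
p_1=\frac1{2\pi i}\oint\frac{p(z)}{F(z)}\,c_z\,\frac{dz}z,\qquad
p_2=\frac1{2\pi i}\oint\frac{p(z)}{F(z)}\,d_z\,\frac{dz}z .
\]
The number $e^{\rho|j|}\hat p_1(j)$ is the $j$-th Fourier coefficient of $p/F$ on the outer circle if $j\ge0$, and on the inner circle if $j<0$. Bessel's inequality gives $\|p_1\|_\rho\le3n^{-1-\theta/4}$. By \eqref{eq:d3},
\[
\tn{R_\mu(Fp_1)}\le Cn\tn{p_1}\le Cn^{-\theta/4}\Sigma .
\]
By \eqref{eq:mult} and \eqref{eq:dz}, $\tn{R_\mu p_2}\le4n^{-1-\theta/4}\le1$. Adding the three contributions, we obtain
\[
\Sigma\le2+Cn^{-\theta/4}\Sigma .
\]
So $\Sigma\le4$ for large $n$. Thus $\tn{e_j}\le4e^{\rho|j|}$, which implies \eqref{eq:claim}.

Step 5. Iteration. By \eqref{eq:claim} and Lemma \ref{lem:approx}, and because $r(n)\to\infty$, there is $n_\theta$ such that
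\[
w(n)\le w(\lfloor\theta n\rfloor)+(1+3\theta)\,n\,r(n)\qquad\text{for all }n\ge n_\theta .
\]
Since $r(\cdot)$ is increasing, iteration gives
\[
w(n)\le w(n_\theta)+\frac{1+3\theta}{1-\theta}\,n\,r(n).
\]
As $\theta$ can be taken arbitrarily small, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The upper bound is Proposition \ref{prop:upper}$(iii)$. For the lower bound, fix $\theta\in(0,1)$ and take $n=\lfloor(1-\theta)L/(2r(L))\rfloor$. Then $n\to\infty$, and $n\le L$ for small $\epsilon$. By Proposition \ref{prop:sharp},
\[
w(n)+\kappa n\le(1+o(1))\,n\,r(L)\le L/2 .
\]
So \eqref{eq:wtoK} gives $K(\epsilon)\ge(1-\theta-o(1))\kappa L/r(L)$. Letting $\theta\to0$, we get $K(\epsilon)\sim\kappa L/r(L)$. This tends to infinity, so $\ln N(T,y_0,\epsilon)\sim K(\epsilon)$.
\end{proof}

\section{Time optimal control problem}

The threshold in the budget reflects the fact that the asymptotics in Theorem \ref{thm:exact} do not depend on $T$.

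\begin{proof}[Proof of Theorem \ref{thm:time}]
Let $b>\kappa$ and fix $T>\tilde T$. By Theorem \ref{thm:exact}, $N(T,y_0,\epsilon)<M_\epsilon^2$ for small $\epsilon$, and therefore $\tilde T\le T^*(M_\epsilon,\epsilon)\le T$. Since $T$ is arbitrary, the limit is $\tilde T$.

Let $b<\kappa$, and suppose that $T^*(M_\epsilon,\epsilon)<T$ for some fixed $T$ along a sequence $\epsilon\to0$. For each such $\epsilon$, some control with $\E\|u\|^2\le M_\epsilon^2$ reaches the target at a time in $(\tilde T,T)$. By the energy estimate, the same control gives $\E\|y(T)\|^2\le C\epsilon\|y_0\|^2$, with $C=e^{\|F\|_\infty^2T}$. Hence
\[
\ln N(T,y_0,C\epsilon)\le bL/r(L).
\]
By Theorem \ref{thm:exact} and \eqref{eq:slow}, the left-hand side is asymptotic to $\kappa L/r(L)$. This is a contradiction.
\end{proof}

For a constant coefficient there is no threshold on these scales. By Proposition \ref{prop:upper}$(i)$, the minimal time then tends to $\tilde T$ as soon as $(\ln M_\epsilon)/\sqrt L\to\infty$.

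\section{Examples}

{\bf Example 7.1.} Let $D=(0,\pi)$ with the Dirichlet condition, and let $G=(0,\pi/2)$. Then $\kappa=\arccosh3=2\ln(1+\sqrt2)$. The following coefficients are even and satisfy ${\bf(F)}$. For every $y_0\ne0$ and all $0<\tilde T<T$, Theorem \ref{thm:exact} gives the equivalents in the last column.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
F(x)&r(L)\sim&\ln N(T,y_0,\epsilon)\sim\\ \hline
\sum_{j=0}^ma_j\cos jx\quad(m\ge1,\ a_m\ne0)&(\ln L)/m&\kappa mL/\ln L\\
\sum_{j\ge1}e^{-j^2}\cos jx&2\sqrt{\ln L}&\kappa L/(2\sqrt{\ln L})\\
\exp(\cos x)&\ln\ln L&\kappa L/\ln\ln L\\
\exp(\exp(\cos x))&\ln\ln\ln L&\kappa L/\ln\ln\ln L
\end{array}
\]
In particular, adding an arbitrarily small nonzero multiple of $\cos2x$ to $F=\cos x$ asymptotically doubles the logarithm of the cost.

\medskip
{\bf Example 7.2.} Let $D\subset\R^d$ be any bounded $C^2$ domain, let $\overline G\subset D$, and let $F(x)=F_0+p\cdot x$ with $F_0\in\R$ and $p\in\R^d$. If $p=0$, then $K(\epsilon)=O(\sqrt L)$. If $p\ne0$, then ${\bf(O)}$ holds. Theorem \ref{thm:gap} then gives $\liminf K(\epsilon)(\ln L)/L>0$, however small $|p|$ and $D\setminus G$ may be.

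\medskip
{\bf Example 7.3.} Let $D=\T^2$, with coordinates $(x',x'')$. Let $F=\cos x'$, and let $I\subset\T$ be an open arc of length less than $\pi$.

If $G=I\times\T$, then ${\bf(O)}$ holds, and $K(\epsilon)$ is of exact order $L/\ln L$ by Theorem \ref{thm:gap}.

If $G=\T\times I$, let $\Pi$ be the projection onto the frequencies $|j''|\le n$. It commutes with $F$ and $\Delta$, so the energy identity gives $q(f)\le Ce^{-\sigma n^2}\|f\|$ on its kernel. By \eqref{eq:spectral} in the variable $x''$, Lemma \ref{lem:cost}$(ii)$ applies with $\Gamma=e^{Cn}$. Hence $K(\epsilon)=O(\sqrt L)$. Turning the control strip through a right angle thus changes the order of the cost.

\end{document}
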